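\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,array}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exact Ambiguities and Error Exponents for Constant Biases in Dual-IMU Systems with Relative Pose Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine which states of a Dual-IMU system produce exactly the same data. Two agents carry one IMU each, all four biases are unknown constants, and the relative position and orientation are measured on a finite time window. Earlier analyses treat general motion and list unobservable directions of the linearized system under selected special motions. We solve the nonlinear problem for every smooth motion. The gyroscope biases consistent with the data always form one, two or three points, a line, a circle, or all of $\RR^3$. Each case occurs, and we give necessary and sufficient conditions for the three infinite cases. In the finite cases, the local worst-case gyroscope bias error caused by sensor errors of size $\eps$ has order exactly $\eps$, $\eps^{1/2}$ or $\eps^{1/3}$. The square root occurs for any two constant-speed vehicles on a plane whose relative heading varies and which do not move as if hinged together. Finally, when only position is measured and the agents rotate only about the vertical, we show that a velocity-matching control law forces a worst-case relative yaw error of order at least $\eps^{1/2}$.
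\end{abstract}

\section{Introduction}

A Dual-IMU system locates one moving agent in the frame of another by combining an Inertial Measurement Unit (IMU) on each with measurements of their relative pose. Lai, Guo and Wu~\cite{lai} formulated this system with all four IMU biases unknown. They proved local weak observability under general motion, and tabulated unobservable directions for many special motions.

One quantity in their analysis is peculiar to this system: the \emph{composite} gyroscope bias, an error shared by the two gyroscopes. It says that the pair as a whole turns at a different rate than the sensors report. Unless the agents rotate relative to each other about more than one axis, orientation measurements cannot fully detect it. The remaining evidence comes from the Coriolis and centrifugal forces in the reference frame.

The centrifugal force is quadratic in the bias. A linearized analysis can therefore miss a second, distant solution, and it can report an unobservable direction along which the data do determine the bias. This leads to our question: \emph{for an arbitrary motion, which gyroscope biases explain the same data, and how accurately can an isolated one be recovered?}

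The motion involves twelve arbitrary functions of time, but the answer is a short list. For smooth motions and constant biases, our contributions are:
\begin{itemize}
\item With relative position and orientation measurements, we prove that the consistent gyroscope biases form at most three points, a line, a circle, or $\RR^3$. Every triangle occurs. We characterize all motions that give an infinite set.
\item With the same measurements, we prove that the local worst-case error of an isolated gyroscope bias has order $\eps^{1/m}$ with $m\in\{1,2,3\}$, and give an algebraic test for $m$.
\item We identify degenerate motions that the tables of~\cite{lai} do not single out. They include constant-speed driving with arbitrary steering ($m=2$, if the relative heading varies and there is no hinge) and parabolic relative motion of non-rotating agents ($m=3$).
\item With only position measurements, we show that velocity matching between yawing or non-rotating agents carries the square-root loss over to the relative orientation.
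\end{itemize}

\section{Related Work}

The closest work is~\cite{lai}, whose model we adopt. Its result for general motion uses the rank condition of Hermann and Krener~\cite{hk}, and its results for special motions are sufficient conditions for null vectors of the linearized observability matrix. Xia and Pei~\cite{xia} obtained the same unobservable bias subspaces through dual preintegration, and showed that relative rotation can make all biases observable. Earlier, Martinelli~\cite{martinelli} treated two biased IMUs with camera measurements under general motion. Kok et al.~\cite{kok} studied the observability of relative orientation in kinematic chains. Melis et al.~\cite{melis} proved that, for two bias-free IMUs with position measurements, persistent excitation of the target acceleration gives uniform observability. To our knowledge, neither the exact ambiguity sets of the biased system nor its error exponents have been determined.

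For a single agent, solving directly for indistinguishable states is an established approach. Wu et al.~\cite{wu} used it for strapdown alignment, and Hernandez et al.~\cite{hernandez} for vision-aided navigation. We start in the same way. In our case this gives a time-indexed family of quadratic equations, and the main work is to find which common zero sets such a family can have.

Fractional error exponents are known in statistics with singular Fisher information, see Rotnitzky et al.~\cite{rotnitzky}. We measure accuracy by a modulus of continuity, as in Donoho and Liu~\cite{donoho}. Our test for $m=2$ is the analogue of Connelly's second-order rigidity~\cite{connelly}, and $m$ corresponds to the rigidity order of Gortler et al.~\cite{gortler}. What is specific to the Dual-IMU system is that a finite order never exceeds three.

\section{Dual-IMU Model and Indistinguishable States}

\subsection{Dynamic and Measurement Models}

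Let $p$, $v$ and $C\in SO(3)$ be the position, velocity and orientation of the target IMU $\{I_2\}$ in the frame of the reference IMU $\{I_1\}$. Let $\omega_n$ and $a_n$ be the angular velocity and specific force of IMU $n$ in its own frame. We write $\omega=\omega_1$ and $[x]y=x\times y$. The model of~\cite{lai} is
\begin{align}
\dot p&=v,\qquad \dot C=C[\omega_2]-[\omega]C,\label{eq:rot}\\
\dot v&=Ca_2-a_1-2\omega\times v-\dot\omega\times p-\omega\times(\omega\times p).\label{eq:trans}
\end{align}
A \emph{trajectory} is a smooth solution on $[0,T]$, $T>0$, together with four constant biases. Its \emph{readings} are
\begin{equation}
\omega_n+b_{g_n},\quad a_n+b_{a_n}\quad(n=1,2),\qquad p,\qquad C.
\end{equation}
The last two are the $\mathbf{dp}$ and $\mathbf{dq}$ measurements of~\cite{lai}. Both are used unless stated otherwise.

\subsection{The Ambiguity Set}

Fix a true trajectory. We write the biases of any other trajectory as
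\begin{equation}
b_{g_1}-g,\qquad b_{g_2}-h,\qquad b_{a_1}-\alpha_1,\qquad b_{a_2}-\alpha_2 .
\end{equation}
Replacing $\omega$ by $\omega+g$ subtracts from the right side of \eqref{eq:trans} the vector
\begin{align}
E_t(g)&=L_tg+Q(g)p(t),\qquad L_t=L(p(t),v(t),\omega(t)),\\
L(p,v,\omega)g&=2g\times v+\omega\times(g\times p)+g\times(\omega\times p),\qquad Q(g)=[g]^2 .
\end{align}
The matrix $L_t$ is $-\mathbf K$ in the notation of~\cite{lai}. We drop the subscript $t$ when we mean the function of time. Define
\begin{equation}
G=\{g\in\RR^3: C(t)^Tg\text{ is constant}\},\qquad
\cS=\{t\mapsto C(t)\alpha_2-\alpha_1:\alpha_1,\alpha_2\in\RR^3\}.
\end{equation}
Thus $G$ contains the gyroscope errors that relative orientation cannot detect, and $\cS$ contains the forces that accelerometer biases can imitate. The space $G$ is the common fixed space of the rotations $C(t)C(0)^T$. Its dimension is $3$ if $C$ is constant, $1$ if $C$ varies about a single axis, and $0$ otherwise.

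\begin{lemma}\label{lem:red}
A trajectory with offsets $(g,h,\alpha_1,\alpha_2)$ and the true readings exists if and only if, for all $t$,
\begin{equation}
C(t)h=g,\qquad E_t(g)=C(t)\alpha_2-\alpha_1 .\label{eq:same}
\end{equation}
Hence the possible offsets $g$ form the \emph{ambiguity set}
\begin{equation}
\Gamma=\{g\in G: E(g)\in\cS\},
\end{equation}
and the trajectories with the true readings are in bijection with $\Gamma\times G$.
\end{lemma}

The derivation is in Appendix A. The factor $G$ is the composite accelerometer bias found in~\cite{lai}, so $\Gamma$ is what remains to be determined. It always contains $0$. Linearized analysis replaces it by the subspace $\{g\in G:Lg\in\cS\}$.

\section{Global Observability Analysis under Arbitrary Motion}

\subsection{Classification of the Ambiguity Set}

Given right-handed orthonormal axes $e_1,e_2,e_3$ of $\{I_1\}$, identify $\RR^3$ with $\CC\times\RR$ and write
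\begin{equation}
p=(q,s),\qquad \omega=(\eta,\zeta),\qquad g=(\gamma,z),\qquad N=2i\dot q-2\zeta q+s\eta .
\end{equation}
For complex numbers, $\ip{x}{y}=\operatorname{Re}(x\bar y)$.

\begin{theorem}\label{thm:class}
For every trajectory, $\Gamma$ is one point, two points, three non-collinear points, a line, a circle, or $\RR^3$. Moreover:
\begin{enumerate}
\item[(a)] $\Gamma=\RR^3$ if and only if $C$ and $p$ are constant, and either $p=0$ or $\omega$ is constant.
\item[(b)] $\Gamma$ contains a line if and only if, for some choice of axes, $C(t)C(0)^T$ is a rotation about $e_3$ by an angle $\phi(t)$, $\ip{\eta}{q}$ is constant, and
\begin{equation}
q,\ N\ \in\ \cS_0:=\{c_1+c_2e^{i\phi}:c_1,c_2\in\CC\}.
\end{equation}
In this case $\RR e_3\subset\Gamma$.
\item[(c)] $\Gamma$ is a circle if and only if $C$ is constant, $v$ is a nonzero constant, and there is a nonzero constant $\omega_\circ\perp v$ for which one of the following holds:
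\begin{itemize}
\item $\omega\equiv\omega_\circ$;
\item $p\times v\equiv0$ and $(p\cdot v)(\omega-\omega_\circ)$ is constant.
\end{itemize}
The circle is $\{g\perp v:|\omega_\circ+g|=|\omega_\circ|\}$.
\item[(d)] Three points require constant $C$. For every $T$, every non-collinear triple containing $0$ is the ambiguity set of some trajectory.
\end{enumerate}
\end{theorem}

The proof is given in Appendices B and C. Its main step shows that $\Gamma$ lies in a plane whenever $p$ is not constant.

In each of (a)--(c), some line is fixed in both bodies. In (b), for instance, $q=c_1+c_2e^{i\phi}$ says that the line $\{c_1\}\times\RR$ of the reference frame is also fixed in the target. Therefore, \emph{unless the agents move as if connected by a cylindrical joint, the data determine the gyroscope biases up to at most three candidates.}

\subsection{Error Exponents}

Fix units and a radius $\rho>0$. An \emph{$\eps$-alternative} is a trajectory whose readings are uniformly within $\eps$ of the true readings, and whose biases and relative velocity are uniformly within $\rho$ of the true ones. All sensors may be perturbed. Define
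\begin{equation}
\Delta_\rho(\eps)=\sup\{|g|: g\text{ is the offset of an $\eps$-alternative}\}.
\end{equation}
If the sensor errors are at most $\eps/2$, any trajectory in this $\rho$-neighborhood that fits the data to within $\eps/2$ has an error of at most $\Delta_\rho(\eps)$ in $b_{g_1}$. Conversely, sensor errors of size $\eps$ can make an $\eps$-alternative look exactly like the truth.

Consider the following conditions on $k,l\in G$ with $k\ne0$:
\begin{equation}
\text{(F1)}\quad Lk\in\cS,\qquad\qquad \text{(F2)}\quad Ll+Q(k)p\in\cS .
\end{equation}
Set $m=1$ if (F1) has no solution, $m=3$ if (F1) and (F2) have a common solution, and $m=2$ otherwise.

\begin{theorem}\label{thm:rate}
Suppose that $\Gamma$ is finite. For every sufficiently small $\rho>0$ there are $c,c'>0$, depending on the trajectory, such that
\begin{equation}
c\,\eps^{1/m}\le\Delta_\rho(\eps)\le c'\eps^{1/m}
\end{equation}
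for all sufficiently small $\eps>0$. All three values of $m$ occur, and $m=3$ requires constant $C$.
\end{theorem}

The bounds are proved in Appendix D, and examples follow in Sect.~\ref{sec:special}.

The lower bound perturbs a single inertial sensor, so it also applies to Gaussian noise. With independent white noise of spectral density $\sigma^2$ on that sensor, the two trajectories have Kullback--Leibler divergence at most $T\eps^2/(2\sigma^2)$. Take $\eps=\sigma/\sqrt T$. By Pinsker's inequality and the two-point method~\cite{tsybakov}, every estimator has an error of order at least $\sigma^{1/m}$, with probability at least $1/4$, on one of the two.

\section{Ambiguities under Special Motions}\label{sec:special}

\subsection{Both $\mathbf{dp}$ and $\mathbf{dq}$ Measurements}

Table~\ref{tab} lists five families of motions, which are verified in Appendix E. In M1 and M2, both agents move on a horizontal plane with normal $e_3$, their relative heading $\phi$ is not constant, and they do not move as if hinged together, that is, $q\notin\cS_0$.

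\begin{table}[ht]
\caption{Ambiguity Sets and Local Gyroscope Bias Errors}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|c|c|}
\hline
 & Motion & $\Gamma$ & Order of $\Delta_\rho(\eps)$\\ \hline
M1 & Constant-speed vehicles on fixed ground & one point & $\eps^{1/2}$\\ \hline
M2 & Constant-speed vehicles on rotating ground & two points & $\eps$\\ \hline
M3 & Parabolic relative motion, no rotation & one point & $\eps^{1/3}$\\ \hline
M4 & Rigid lever arm perpendicular to the turning axis & line & does not vanish\\ \hline
M5 & Uniform sliding during a steady turn & circle & does not vanish\\ \hline
\end{tabular}
\end{table}

\begin{itemize}
\item Motion M1:
\begin{itemize}
\item[-] \textit{Conditions:} Each agent has constant velocity in its own frame. The steering of each is arbitrary.
\item[-] \textit{Result:} $\Gamma=\{0\}$ and $m=2$.
\item[-] \textit{Interpretation:} A common yaw rate error assigns to each vehicle a false Coriolis force, perpendicular to its velocity. This force is constant in the vehicle frame, so an accelerometer bias absorbs it. Only the second-order centrifugal term remains. Cell V-R of~\cite[Table I]{lai}, which covers planar motion with relative yaw, lists only an accelerometer direction. At constant speeds the linearized system loses a gyroscope direction as well, and steering cannot restore it.
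\end{itemize}

\item Motion M2:
\begin{itemize}
\item[-] \textit{Conditions:} As in M1, with velocities taken relative to a platform that turns about the vertical at a constant rate $\Omega\neq0$.
\item[-] \textit{Result:} $\Gamma=\{0,-2\Omega e_3\}$ and $m=1$.
\item[-] \textit{Interpretation:} The data reveal how fast the platform turns, but not in which sense. The linearized system shows no unobservable gyroscope direction.
\end{itemize}

\item Motion M3:
\begin{itemize}
\item[-] \textit{Conditions:} Neither agent rotates, and $p=p_0+ut+at^2/2$ with $a\times u\ne0$, e.g., a target thrown obliquely without spin near a stationary reference.
\item[-] \textit{Result:} $\Gamma=\{0\}$ and $m=3$.
\item[-] \textit{Interpretation:} A bias error along $a$ gives a constant Coriolis force. The varying part of its centrifugal force is cancelled by the Coriolis force of a much smaller error along $a\times u$.
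\end{itemize}

\item Motion M4:
\begin{itemize}
\item[-] \textit{Conditions:} $C$ and $p\neq0$ are constant, and the pair turns at a varying rate about a fixed axis $n\perp p$, e.g., two IMUs mounted at the same height in a car on level ground.
\item[-] \textit{Result:} $\Gamma=\RR\,(n\times p)$.
\end{itemize}

\item Motion M5:
\begin{itemize}
\item[-] \textit{Conditions:} $C$ is constant, and $v$ and $\omega$ are constant, nonzero and perpendicular.
\item[-] \textit{Result:} $\Gamma$ is a circle. The angular velocity is known only up to a rotation about $v$.
\end{itemize}
\end{itemize}

\subsection{Only $\mathbf{dp}$ Measurement}

Removing $C$ from the readings preserves all the ambiguities and lower bounds above. It also allows the composite gyroscope bias to conceal an error in the relative orientation. Suppose that the global velocities of the agents obey
\begin{equation}
{}^G\dot v_{2}=\beta\,({}^Gv_{1}-{}^Gv_{2}),\qquad \beta\neq0\text{ constant}.\label{eq:match}
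\end{equation}
This is the delay-free form of the classical car-following law~\cite{chandler}. The reference may translate arbitrarily.

\begin{theorem}\label{thm:dp}
Assume \eqref{eq:match}, and omit $C$ from the readings.
\begin{enumerate}
\item[(a)] Suppose that both agents rotate only about the vertical unit vector $n$, or that neither rotates and $n$ is any unit vector. For every $\rho>0$ and all sufficiently small $\theta$, there is an $O(\theta^2)$-alternative with relative orientation $\exp(\theta[n])C(t)$.
\item[(b)] Suppose that neither agent rotates, and that the fifteen functions $1,t,t^2$ and $p_j,v_j,tv_j,t^2v_j$ $(j=1,2,3)$, formed from the components of $p$ and $v$, are linearly independent. For sufficiently small $\rho$, every $\eps$-alternative has relative orientation error $O(\eps^{1/2})$ on $[0,T]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix E. Under the hypotheses of (b), the worst-case orientation error thus has order exactly $\eps^{1/2}$ about every axis. An example is $p_j=\sin jt$. There the target acceleration is persistently exciting, so the bias-free system is uniformly observable by~\cite[Lemma 1]{melis}.

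\section{Conclusions}

For the Dual-IMU system with constant biases and relative pose measurements, we classified the indistinguishable states under every smooth motion. Unless the agents share a cylindrical joint axis, at most three gyroscope biases fit the data, and each is locally determined to the first, second or third root of the sensor error. Constant-speed driving and velocity matching are degenerate, although both allow rich maneuvers.

Our results are analytical, and the constants in the error bounds depend on the trajectory. We have not treated drifting biases. With only position measurements we have analyzed one family of motions, and a full classification remains open.

\section{Appendix}

Throughout, $x\lesssim y$ means $x\le cy$ for a constant $c$ that depends on the true trajectory. Inequalities in $g$ are asserted for real $g$ near $0$. Dot and cross products are extended bilinearly to $\CC^3$.

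\subsection*{Appendix A: Derivation of the Ambiguity Equations}

\subsubsection*{1) Proof of Lemma~\ref{lem:red}}
Equal readings force the second trajectory to have the same $p$ and $C$, and inputs $\omega+g$, $\omega_2+h$, $a_1+\alpha_1$, $a_2+\alpha_2$. Since $C[h]-[g]C=[Ch-g]C$, it satisfies \eqref{eq:rot} exactly when $Ch=g$. It satisfies \eqref{eq:trans} exactly when $E(g)=C\alpha_2-\alpha_1$. For $g\in\Gamma$, the vector $h=C^Tg$ is unique. The pair $(\alpha_1,\alpha_2)$ is unique up to adding $(\alpha,C^T\alpha)$ with $\alpha\in G$. \hfill$\square$

If we regard the trajectory with offset $g_0\in\Gamma$ as the true one, $p$ and $C$ are unchanged and $\Gamma$ becomes $\Gamma-g_0$. We may therefore move any point of $\Gamma$ to the origin.

\subsubsection*{2) Formulas for $E$}
Expanding the triple products gives
\begin{equation}
L(p,v,\omega)=-2[v]+(\omega\cdot p)I+\omega p^T-2p\,\omega^T .\label{eq:L}
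\end{equation}
For any nonzero $p\in\CC^3$, \emph{the linear map $(v,\omega)\mapsto L(p,v,\omega)$ is injective}. Indeed, if $L=0$, its trace gives $\omega\cdot p=0$. Its symmetric part then gives $\omega p^T+p\omega^T=0$, so $\omega=0$ and hence $v=0$.

In the coordinates $\CC\times\RR$, we have $E(g)=(E_\perp,E_3)$ with
\begin{align}
E_\perp&=zN+\gamma\left(\zeta s-2i\dot s+\eta\bar q-\tfrac12\bar\eta q\right)-\tfrac12\bar\gamma\,\eta q
+\gamma\left(\ip{\gamma}{q}+zs\right)-q\left(|\gamma|^2+z^2\right),\label{eq:Eperp}\\
E_3&=z\ip{\eta}{q}+\ip{\gamma}{\zeta q-2s\eta-2i\dot q}+z\ip{\gamma}{q}-s|\gamma|^2 .\label{eq:E3}
\end{align}
In particular, if $e_3\in G$, then
\begin{equation}
E(ze_3)=z\,(N,\ip{\eta}{q})-z^2(q,0),\qquad \cS=\cS_0\times\RR .\label{eq:axis}
\end{equation}

For $g\in G$, let $\Psi(g)$ be the class of $E(g)$ modulo $\cS$. Let $r(g)$ be its quotient norm, that is, the uniform distance from $E(g)$ to $\cS$. Then $\Psi$ is the sum of a linear map and a homogeneous quadratic map, it takes values in a finite-dimensional space, and its zero set is $\Gamma$.

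\subsection*{Appendix B: Proof that the Ambiguity Set Is Planar}

In this appendix $C$ is constant and $p$ is not. Then $G=\RR^3$, and $\cS$ consists of the constant functions. Let $P\neq\{0\}$ be the span of the increments $p(t)-p(0)$, and $P_\CC$ its complexification. Let $\cI$ be the ideal of complex polynomials in $g$ generated by the components of all $E_t(g)-E_0(g)$. Every $f\in\cI$ vanishes on $\Gamma$ and satisfies $|f(g)|\lesssim r(g)$. The generators are real, so $\cI$ contains the real and imaginary parts of its elements.

\begin{lemma}\label{lem:inf}
Suppose that $L_t=D+\Lambda(p(t))$ for a constant real matrix $D$ and a real linear map $\Lambda$. Then there are $u\in P_\CC\setminus\{0\}$, $\kappa\in\CC$ and $w\in\CC^3$ with $\Lambda(u)=L(u,\kappa u,w)$.
\end{lemma}

\begin{IEEEproof}
Consider the compact intervals $J$ of positive length on which $p$ and $v$ do not vanish. By the Noetherian property, we can choose $J$ so that the Zariski closure $Y\subset\mathbb P^3(\CC)$ of $\{[1:p(t)]:t\in J\}$ is minimal. Every subinterval then has the same closure. If two closed sets cover an interval, one of them contains a subinterval, so $Y$ is irreducible. Also $\dim Y\ge1$.

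Let $o=[1:0]$. For $[\tau:x]\ne o$, consider the nine linear equations
\begin{equation}
L(x,V,W)=\tau D+\Lambda(x)\label{eq:proj}
\end{equation}
in the six unknowns $(V,W)$. The coefficient matrix has rank six by Appendix A. Solvability is thus the vanishing of the $7\times7$ minors of the augmented matrix. These are homogeneous in $(\tau,x)$ and vanish along the trajectory, hence on $Y$. By Cramer's rule, the unique solution $W(\tau,x)$ is a regular function on $Y\setminus\{o\}$, and $V(\tau,x)$ is regular and homogeneous of degree one on the cone over this set. Along the trajectory, $V(1,p)=v$ and $W(1,p)=\omega$.

\emph{Case $\dim Y=1$.} The curve $Y$ meets the plane $\tau=0$. A branch at such a point has a local parametrization
\[
x(\xi)=\xi^{-j}(u+O(\xi)),\qquad j\ge1,\quad u\neq0,
\]
in the chart $\tau=1$. The affine part of $Y$ lies in $p(0)+P_\CC$, so $u\in P_\CC$. If a polynomial $f$ vanishes on this affine part, then $\nabla f\cdot V$ vanishes along the trajectory, because $v=\dot p$. By density, $V(1,x)$ is tangent to $Y$ at every smooth affine point $x\ne0$. Hence $V(1,x(\xi))\times x'(\xi)=0$ for small $\xi\neq0$. The leading coefficient gives $V(0,u)\times u=0$, so $V(0,u)=\kappa u$ for some $\kappa$. Now take $w=W(0,u)$ in \eqref{eq:proj}.

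\emph{Case $\dim Y\ge2$.} A plane that avoids $o$ meets $Y$ in a plane curve or in the whole plane. This is a connected projective set, so the regular function $W$ is constant on it. Any two such sections meet, since every line meets $Y$, and the sections cover $Y\setminus\{o\}$. Hence $W$ is a constant $w$, and $\omega=w$ on $J$.

By \eqref{eq:L}, it follows that $v=Ap+b$ on $J$, with $A$ and $b$ constant. Let $P_J\subset P$ be the span of the increments of $p$ on $J$. Increments of $v$ on $J$ lie in $P_J$, so $AP_J\subset P_J$. Taking increments in the hypothesis gives $\Lambda(u)=L(u,Au,w)$ for all $u\in P_J$. A complex eigenvector $u$ of $A|_{P_J}$ completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:plane}
The set $\Gamma$ lies in a plane. If $\Gamma$ is finite, then $\cI$ contains a nonzero real linear form, or $|g|^3\lesssim r(g)$.
\end{lemma}

\begin{IEEEproof}
Both claims hold if $\cI$ contains a nonzero linear form, so assume that it does not. If $\sum_jc_j(p(t_j)-p(0))=0$, then $\sum_jc_j(E_{t_j}-E_0)$ is linear in $g$, and must vanish. Hence $L_t-L_0=\Lambda(p(t)-p(0))$ for a real linear map $\Lambda$ on $P$, which we extend to $\RR^3$. The ideal $\cI$ is then generated by the components of
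\[
H_u(g)=\Lambda(u)g+Q(g)u,\qquad u\in P_\CC .
\]
Take $u,\kappa,w$ from Lemma~\ref{lem:inf}, and put $F(x)=x\times(2\kappa u+x\times u)$. Then $H_u(g)=F(w+g)-F(w)$. Since $x\cdot F(x)=0$ identically,
\[
(w+g)\cdot H_u(g)=-g\cdot F(w).
\]
This is a linear form in $\cI$, so $F(w)=0$. Thus the components of $F(x)$, with $x=w+g$, lie in $\cI$.

We may rescale $u$ by any nonzero complex number. Below, $x_\pm=x_1\pm ix_2$, and likewise for $F$ and $w$. We also use that every monic cubic $f$ satisfies $|z|^3\lesssim|f(z)|$ near $0$.

\emph{Case 1: $u$ is a multiple of a real vector.} Take $u=e_3$. Since $\Lambda(e_3)$ is real, injectivity of $L(e_3,\cdot,\cdot)$ shows that $\kappa$ and $w$ are real. From $F_3(w)=-w_1^2-w_2^2=0$ we get
\[
F(w+g)=\left(\gamma\,(z+w_3-2i\kappa),\,-|\gamma|^2\right).
\]
Hence $\Gamma\subset\RR e_3$ and $|\gamma|^2\lesssim r$. If $P=\RR e_3$, then $\Gamma=\RR e_3$ is infinite. Otherwise we may assume $e_1\in P$. The first component of $H_{e_1}$ has the form $z(c-z)+O(|\gamma|)$. Multiplying by $z+w_3-2i\kappa$ gives
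\[
|z(z-c)(z+w_3-2i\kappa)|\lesssim r .
\]
Therefore $|g|^3\lesssim r$.

\emph{Case 2: $u\cdot u\neq0$, and $u$ is not a multiple of a real vector.} Normalize $u\cdot u=1$. Change coordinates by a matrix in $SO(3,\CC)$, which preserves both products, so that $u$ is the third basis vector. In these coordinates
\[
F_\pm=x_\pm(x_3\mp2i\kappa),\qquad F_3=-x_+x_- .
\]
Put $d_0=|x_+|+|x_-|$ and $d_\pm=|x_\pm|+|x_3\pm2i\kappa|$. Then $|x_\pm|\,d_\mp=|F_3|+|F_\pm|$. So $d_0d_+d_-$ vanishes on $\Gamma$, and $d_0d_+d_-\lesssim r$.

Each of the three factors vanishes on a complex line. The direction of that line is $u$ or a nonzero vector $y$ with $y\cdot y=0$, so it is not a multiple of a real vector in the original coordinates. Consequently, as a function of real $g$, each factor has at most one zero, and it is either positive at $0$ or a norm. Thus $\Gamma$ has at most three points, and $|g|^3\lesssim r$.

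\emph{Case 3: $u\cdot u=0$.} After scaling and a real rotation, $u=(1,i,0)$. Then
\[
F_+=x_+^2,\qquad F_3=x_+(x_3+2i\kappa),\qquad F_-=-x_+x_--2x_3(x_3+2i\kappa).
\]
Since $F(w)=0$, we have $w_+=0$ and $x_+=\gamma$. Hence $\Gamma\subset\RR e_3$ and $|\gamma|^2\lesssim r$. Moreover $\cI$ contains
\[
-\tfrac12\left((x_3+2i\kappa)F_-+x_-F_3\right)=x_3(x_3+2i\kappa)^2,
\]
which is a monic cubic in $z$. Again $|g|^3\lesssim r$.
\end{IEEEproof}

\subsection*{Appendix C: Proof of Theorem~\ref{thm:class}}

\subsubsection*{1) Varying $C$, or constant $p$}
If $C$ is not constant, then $\dim G\le1$. As $\Psi$ has degree at most two, $\Gamma$ is one point, two points or a line.

Let $C$ and $p$ be constant. Then $\Gamma$ is the common kernel of the matrices $L(p,0,\omega(t)-\omega(0))$, which is $\RR^3$ if $p=0$ or $\omega$ is constant. Otherwise take $p=se_3$ with $s\neq0$, and a nonzero increment $(\eta',\zeta')$ of $\omega$. The corresponding kernel is given by
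\[
z\eta'+\zeta'\gamma=0,\qquad \ip{\gamma}{\eta'}=0 .
\]
If $\zeta'\ne0$, then $z$ determines $\gamma$. If $\zeta'=0$, then $z=0$ and $\gamma\perp\eta'$. So $\Gamma$ is a point or a line.

In steps 2) and 3), $C$ is constant and $p$ is not. By Lemma~\ref{lem:plane}, $\Gamma$ lies in a plane.

\subsubsection*{2) Three collinear points}
Suppose that $\Gamma$ contains three collinear points. Move one of them to $0$, and let their line be $\RR e_3$. The restriction of $\Psi$ to this line has three zeros, so it vanishes. By \eqref{eq:axis}, the functions $q$, $N=s\eta-2\zeta q$ and $\ip{\eta}{q}$ are constant. In particular $s$ is not constant.

Suppose that $\Gamma$ also contains $(\gamma,z)$ with $\gamma\neq0$. Substituting $s\eta=N+2\zeta q$ in \eqref{eq:E3} shows that $3\zeta\ip{\gamma}{q}+s|\gamma|^2$ is constant. Hence $\ip{\gamma}{q}\ne0$, and $\zeta=cs+c'$ with $c\neq0$. It follows that $\eta=c_1+c_2/s$ wherever $s\ne0$, for constants $c_1,c_2$. By \eqref{eq:Eperp},
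\[
\ip{\gamma}{E_\perp}=|\gamma|^2(\zeta+z)s+(\text{a fixed real-linear function of }\eta)+\text{constant}.
\]
This is a Laurent polynomial in $s$ with leading term $c|\gamma|^2s^2$. It cannot be constant while $s$ ranges over an interval. Thus $\Gamma$ is exactly the line.

\subsubsection*{3) At least four points, no three collinear}
Move one point to $0$, and let $\Pi=\{z=0\}$ be the plane of $\Gamma$. Four points $g_j\in\Gamma$ satisfy an affine dependence $\sum c_j=0$, $\sum c_jg_j=0$. It is unique up to scale, and every $c_j$ is nonzero. Put $M=\sum c_jg_jg_j^T$.

The matrix $M$ is nonsingular on $\Pi$. Indeed, if $My=0$ for some nonzero $y\in\Pi$, then $(c_j\,y\cdot g_j)_j$ is also an affine dependence. So $y\cdot g_j$ is independent of $j$, and the points are collinear.

Since $\sum c_jE_t(g_j)=(M-(\operatorname{tr}M)I)\,p(t)$ is constant, $P$ lies in the kernel of $M-(\operatorname{tr}M)I$. If $\mu_1,\mu_2\neq0$ are the eigenvalues of $M$ on $\Pi$, this matrix has eigenvalues $-\mu_2,-\mu_1$ on $\Pi$, and $-\operatorname{tr}M$ on $e_3$. Hence $P=\RR e_3$, so $q$ is constant, and $\sum c_j|g_j|^2=0$. The latter says that $|g|^2$ agrees with an affine function at the four points. They therefore lie on a circle $|\gamma+\eta_\circ|=|\eta_\circ|$ with $\eta_\circ\neq0$.

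On this circle $|\gamma|^2=-2\ip{\gamma}{\eta_\circ}$. Modulo constants, \eqref{eq:Eperp} and \eqref{eq:E3} become
\[
E_\perp\equiv\gamma\left(\zeta s-2i\dot s+\eta\bar q-\tfrac12\bar\eta q\right)-\tfrac12\bar\gamma\,\eta q,\qquad
E_3\equiv\ip{\gamma}{\zeta q-2s(\eta-\eta_\circ)} .
\]
Both expressions are real-linear in $\gamma$. They are constant in time for two independent values of $\gamma$, hence for all $\gamma$. So the whole circle lies in $\Gamma$. Any further point of $\Pi$ would be collinear with two points of the circle, so $\Gamma$ equals the circle. This proves the list of possible sets. Together with step 1), it also proves (a) and the first claim of (d).

\subsubsection*{4) Conditions for a line and a circle}
By the list, if $\Gamma$ contains a line, it contains one through $0$. Thus (b) follows from \eqref{eq:axis}.

If $\Gamma$ is a circle, then $C$ is constant and $p$ is not, and step 3) applies without moving the origin. Since $q$ is constant, the two expressions in step 3) are constant for all $\gamma$ exactly when
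\begin{equation}
\eta q,\qquad \dot s,\qquad \zeta s,\qquad \zeta q-2s(\eta-\eta_\circ)\label{eq:circ}
\end{equation}
are constant. In particular $v=\dot s e_3$ is a nonzero constant. Put $\omega_\circ=(\eta_\circ,0)$.

If $q=0$, the remaining conditions say that $s(\omega-\omega_\circ)$ is constant. If $q\ne0$, then $\eta$ is constant. With $\zeta s=c$, the last condition reads $cq-2s^2(\eta-\eta_\circ)=c's$ on an interval of values of $s$. This forces $c=0$ and $\eta=\eta_\circ$, so $\omega\equiv\omega_\circ$. These are the two alternatives in (c). Conversely, each makes \eqref{eq:circ} constant, so $\Gamma$ contains the circle. It equals the circle by the list and (a).

\subsubsection*{5) Every triangle occurs}
Let $g_1,g_2$ be independent, and choose axes in which they span $\Pi=\{z=0\}$. If $q\neq0$ and $s\ne0$, the restriction of $L(p,v,\omega)$ to $\Pi$ determines $(v,\omega)$. Indeed, in the linear part of \eqref{eq:Eperp}, the coefficient of $\bar\gamma$ gives $\eta$, and that of $\gamma$ gives $\zeta$ and $\dot s$. Then \eqref{eq:E3} gives $\dot q$. Hence the six equations
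\[
L(p,v,\omega)g_j+Q(g_j)p=d_j,\qquad j=1,2,
\]
define $v$ and $\omega$ as smooth functions of $(p,d_1,d_2)$ on the set $q\ne0$, $s\ne0$.

Fix $p_0$ in this set, put $d_j=L(p_0,v_0,0)g_j+Q(g_j)p_0$, and solve $\dot p=v(p,d_1,d_2)$ from $p_0$. For $v_0=0$ the solution is constant. By continuous dependence, it exists on $[0,T]$ for all small $v_0$. Choose such a $v_0\notin\RR e_3$. Set $C=I$, $\omega_2=\omega$ and $a_1=0$, and define $a_2$ by \eqref{eq:trans}. Then $\Gamma\supset\{0,g_1,g_2\}$. Part (a) excludes $\RR^3$, and (c) excludes a circle because $v(0)=v_0$ is not normal to $\Pi$. So $\Gamma=\{0,g_1,g_2\}$. \hfill$\square$

\subsection*{Appendix D: Proof of Theorem~\ref{thm:rate}}

Steps 1) and 2) prove that
\begin{equation}
|g|^m\lesssim r(g)\qquad(g\in G).\label{eq:growth}
\end{equation}

\subsubsection*{1) Orders one and two}
Write $\Psi=\Psi_1+\Psi_2$, with $\Psi_1$ linear and $\Psi_2$ quadratic. If $m=1$, then $\Psi_1$ is injective, and \eqref{eq:growth} follows.

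Let $m=2$, and suppose that $r(g_j)=o(|g_j|^2)$ for some nonzero $g_j\to0$. Pass to a subsequence with $g_j/|g_j|\to k$. Dividing $\Psi(g_j)$ by $|g_j|$ gives $\Psi_1(k)=0$. Dividing by $|g_j|^2$ shows that $\Psi_2(k)$ lies in the range of $\Psi_1$, which is closed. Then (F1) and (F2) have a common solution, a contradiction.

\subsubsection*{2) Order three}
Let $k,l$ solve (F1) and (F2). If $\dim G=1$, or if $C$ and $p$ are both constant, then $\Psi_1(k)=\Psi_2(k)=0$ and $\Gamma$ contains a line. So $C$ is constant and $p$ is not.

By Lemma~\ref{lem:plane}, we may assume that $\cI$ contains a nonzero real linear form, with kernel $\Pi$. Then $\operatorname{dist}(g,\Pi)\lesssim r(g)$. Since $r$ is locally Lipschitz, the projection $g_\Pi$ satisfies $r(g_\Pi)\lesssim r(g)$. It is therefore enough to prove \eqref{eq:growth} on $\Pi$.

If $\Psi_1|_\Pi$ has rank two, then $|g|\lesssim r$. If it has rank zero, then $\Psi|_\Pi$ is homogeneous and vanishes only at $0$, so $|g|^2\lesssim r$. If it has rank one, choose axes with $\Pi=\operatorname{span}(e_1,e_2)$ and $\Psi_1(e_1)=0$. For $g=(x,y,0)$,
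\[
\Psi(g)=yA+x^2B_1+xyB_2+y^2B_3,\qquad A\ne0,
\]
where $B_1,B_2,B_3$ are the classes of $(0,-p_2,-p_3)$, $(p_2,p_1,0)$ and $(-p_1,0,-p_3)$.

If $B_1\notin\RR A$, apply a linear functional that is $1$ on $A$ and $0$ on $B_1$. It gives $|y|\lesssim r$, and then $x^2\lesssim r+|y|\lesssim r$, which suffices. Otherwise $B_1=-cA$, and $c\neq0$ because $\Gamma$ contains no line.

In that case $A$ and $B_2$ are independent. For if $B_2=bB_1$, every $u\in P$ satisfies $(u_2,u_1,0)=-b(0,u_2,u_3)$, so $u_1=u_2=0$. Then $B_2=0$, $B_3=B_1$, and $\Psi=(y-c(x^2+y^2))A$ vanishes on a circle, contrary to finiteness.

Functionals dual to $A$ and $B_2$ now give constants $c_1,c_2$ with
\[
|y-cx^2+c_1y^2|\lesssim r,\qquad |y(x+c_2y)|\lesssim r .
\]
If the first left side is at least $|g|^3$, we are done. Otherwise $y=O(|g|^2)$, so $|g|\lesssim|x|$ and $y=cx^2+O(|g|^3)$. The second inequality then gives $|g|^3\lesssim r$.

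\subsubsection*{3) Upper bound}
Let $\rho,\eps\le1$, and mark an $\eps$-alternative by tildes. Then $\tilde p=p+O(\eps)$, $\tilde C=C+O(\eps)$, $\tilde\omega=\omega+g+O(\eps)$, and likewise for the other three inputs. For a smooth scalar function $\chi$ with compact support in $(0,T)$, both trajectories satisfy
\begin{align}
\int\Big\{\dot\chi\, C+\chi\,(C[\omega_2]-[\omega]C)\Big\}dt&=0,\\
\int\Big\{\ddot\chi\,p-\dot\chi\,\omega\times p+\chi\,\big(\omega\times v+\omega\times(\omega\times p)-Ca_2+a_1\big)\Big\}dt&=0 .\label{eq:weak}
\end{align}
Only one term contains the unmeasured velocity. Since $\tilde v$ is bounded, integration by parts gives
\begin{align*}
\int\chi\,\tilde\omega\times\tilde v\,dt
&=\int\chi\,(\omega+g)\times v\,dt-\int\frac{d}{dt}\big(\chi(\omega+g)\big)\times(\tilde p-p)\,dt+O(\eps)\\
&=\int\chi\,(\omega+g)\times v\,dt+O(\eps).
\end{align*}
Subtracting the equations of the two trajectories, we obtain for each fixed $\chi$
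\[
\int\chi\,[Ch-g]C\,dt=O(\eps),\qquad \int\chi\,\big(E(g)-C\alpha_2+\alpha_1\big)dt=O(\eps).
\]
The functions multiplying $\chi$ lie in fixed finite-dimensional spaces, on which finitely many test functions define a norm. Hence these functions are $O(\eps)$ uniformly.

The kernel of the linear map $(g,h)\mapsto Ch-g$ projects onto $G$. So $g$ is within $O(\eps)$ of its orthogonal projection $g_0$ onto $G$, and then $r(g_0)=O(\eps)$. For small $\rho$, \eqref{eq:growth} applies to $g_0$ and gives $|g|=O(\eps^{1/m})$.

\subsubsection*{4) Lower bound}
For $m=1$, keep the motion and change $b_{g_1}$ by a vector of length $\eps$. For $m=2$ take $g=\tau k$, with $k$ from (F1). For $m=3$ take $g=\tau k+\tau^2l$, with $k,l$ from (F1) and (F2). In both cases $r(g)=O(\tau^m)$, so there are $\alpha_1,\alpha_2=O(\tau)$ with
\[
E(g)-C\alpha_2+\alpha_1=O(\tau^m).
\]
Put $h=C^Tg$, keep $p$ and $C$, and use the inputs
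\[
\tilde\omega=\omega+g,\quad \tilde\omega_2=\omega_2+h,\quad \tilde a_2=a_2+\alpha_2,\quad \tilde a_1=a_1+C\alpha_2-E(g).
\]
These solve \eqref{eq:rot} and \eqref{eq:trans} exactly. With offsets $(g,h,\alpha_1,\alpha_2)$, only the reading of the reference accelerometer changes, and it changes by $O(\tau^m)$. Taking $\tau$ to be a small multiple of $\eps^{1/m}$ proves the bound. \hfill$\square$

\subsection*{Appendix E: Proofs for the Special Motions}

\subsubsection*{1) Both $\mathbf{dp}$ and $\mathbf{dq}$ measurements}
For M1 and M2, let $u_1,u_2\in\CC$ be the constant body-frame velocities relative to the ground, and put $\Omega=0$ in M1. Then $G=\RR e_3$, $\eta=0$, and
\[
\dot q+i(\zeta-\Omega)q=e^{i\phi}u_2-u_1 .
\]
Hence $N=2i(\dot q+i\zeta q)\equiv-2\Omega q$ modulo $\cS_0$. By \eqref{eq:axis}, $\Psi(ze_3)$ is $-z(z+2\Omega)$ times the nonzero class of $(q,0)$. Both results follow. The hypotheses hold, for example, when the reference is parked on the ground and the target drives at constant nonzero speed along a path of varying curvature.

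For M3, modulo constants,
\[
E_t(g)\equiv t\,\big(2g\times a+Q(g)u\big)+\tfrac12t^2Q(g)a .
\]
Since $a\cdot Q(g)a=-|g\times a|^2$, any $g\in\Gamma$ is parallel to $a$. Then $Q(g)u=0$ forces $g=0$. The vectors $k=a$ and $l=\frac12a\times u$ satisfy (F1) and (F2), so $m=3$.

For M4, \eqref{eq:L} gives $L(p,0,n)(n\times p)=0$, and step 1) of Appendix C applies. Motion M5 is the first alternative of Theorem~\ref{thm:class}(c).

\subsubsection*{2) Proof of Theorem~\ref{thm:dp}(a)}
Let $f$ be gravity in the reference frame. Under either hypothesis, $f$, $n$ and $C^Tn$ are constant, and $\omega$ is a multiple of $n$. With $v'=v+\omega\times p$, the law \eqref{eq:match} reads $Ca_2=-\beta v'-f$. Put
\[
R=\exp(\theta[n]),\qquad g=-\tfrac12\beta\theta n,\qquad h=C^Tg,\qquad \alpha_1=-\theta\,n\times f,\qquad\alpha_2=0 .
\]
Since $R$ commutes with $[\omega]$ and $RCh=g$, the orientation $\tilde C=RC$ solves \eqref{eq:rot} with rates $\omega+g$ and $\omega_2+h$. Keep $p$ and $a_2$. Then \eqref{eq:trans} holds with $\tilde a_1=a_1+(R-I)Ca_2-E(g)$. As $\omega$ and $g$ are parallel, $E(g)=2g\times v'+O(\theta^2)$. Therefore
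\[
\tilde a_1-a_1=\theta\,n\times(-\beta v'-f)+\beta\theta\,n\times v'+O(\theta^2)=\alpha_1+O(\theta^2).
\]
The reading of the reference accelerometer changes by $O(\theta^2)$, and the other readings are unchanged. \hfill$\square$

\subsubsection*{3) Proof of Theorem~\ref{thm:dp}(b)}
Choose the target axes so that $C=I$. For an $\eps$-alternative, put $R=\tilde C(0)$ and $\mu=|g|+|h|$. Its angular velocities are $g+O(\eps)$ and $h+O(\eps)$, so Gronwall's inequality gives
\[
\tilde C(t)=e^{-t[g]}Re^{t[h]}+O(\eps)=R+t\,[Rh-g]R+t^2D+O(\mu^3+\eps)
\]
for a constant matrix $D=O(\mu^2)$. Applying \eqref{eq:weak} as in Appendix D yields
\[
\int\chi\,\Big\{\tilde C(a_2+\alpha_2)-a_2-\alpha_1-2g\times v-Q(g)p\Big\}dt=O(\eps),\qquad a_2=-\beta v-f .
\]
Up to $O(\mu^3+\eps)$, the expression in braces is a combination of the fifteen independent functions, with constant vector coefficients. Choose test functions dual to these fifteen. The coefficients of $p_j$, $tv_j$ and $v_j$ show, respectively, that
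\[
Q(g),\qquad Rh-g,\qquad \beta(R-I)+2[g]
\]
are all $O(\mu^3+\eps)$. Since $\|Q(g)\|=|g|^2$, the first two give $\mu^2\lesssim\mu^3+\eps$. For small $\rho$ this implies $\mu\lesssim\eps^{1/2}$. The third then gives $R-I=O(\eps^{1/2})$, and hence $\tilde C(t)-I=O(\eps^{1/2})$ on $[0,T]$. \hfill$\square$

\end{document}
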